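# Three Keywords Are Enough: Monotonic Features for Classification with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

How many keywords does it take to replace hand-labeled data? A keyword is a *monotonic feature* (MF) for a class if it is more frequent there than in any other class, by a fixed margin. This paper determines how many conditionally independent MFs per class are needed to learn $k$ classes from a number of unlabeled examples polynomial in $k$. The answer is three. With two, exponentially many examples can be necessary. If the keyword frequencies are known, the answer is two.

The upper bounds assume no rank condition, anchor words or generic parameters. They hold even when the MFs misclassify almost every example. With four MFs per class, any statistical query algorithm can be run without labels after quasi-polynomial preprocessing.

## 1 Introduction

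Does classification without labels remain possible as the number of classes grows? Downey and Etzioni [10] introduced monotonic features to explain why a class name can stand in for training labels. Building on co-training [8], they proved that one conditionally independent MF suffices for noise-tolerant binary learning. Their experiments have twenty classes, and a footnote asserts that the analysis carries over to many classes.

Many classes bring a new difficulty. Suppose that $k$ equally likely classes have three keywords each. A keyword appears with probability $3/4$ in its own class and $1/2$ elsewhere. False alarms then swamp the true class, and no rule based on the keywords has accuracy above $3.4/k$. The learner must recover the statistics of the labels without recovering the labels themselves.

In general, a keyword also has different, unknown frequencies in the other classes. An adversary can use these to make one mixture of classes imitate another. We show that the imitation can be exponentially accurate with two MFs per class, but only polynomially accurate with three.

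### 1.1 Contribution

For a fixed margin and class probabilities at least $1/\mathrm{poly}(k)$, we establish the following:

1. Three MFs per class suffice for agnostic learning from polynomially many unlabeled examples. Two can require $2^{\Omega(k)}$.
2. When the feature frequencies are known, two MFs per class simulate labeled statistical queries in polynomial time. One can require $2^{\Omega(k)}$ examples.
3. With four MFs per class, unknown frequencies can be estimated in quasi-polynomial time.

The first result concerns sample size; its estimator is not computationally efficient.

Section 2 sets up the model. Section 3 states the theorems, proves the structural results and lower bounds, and discusses earlier work. Section 4 gives the learning methods and completes the proofs.

## 2 Formal Framework

An example is a triple $(x,z,y)$. The class is $y\in[k]$, with $k\ge2$. The vector $z\in\{0,1\}^N$ holds the MFs, and $x$ holds all other features. Write $w_i=P(y=i)$, and call $\theta_{if}=P(z_f=1\mid y=i)$ the *rates*. Let $P_i$ be the law of $z$ in class $i$.

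We assume that $x,z_1,\dots,z_N$ are mutually independent given $y$. This adds independence among the MFs to the assumption of [10]. Some such addition is necessary, since otherwise three MFs could be copies of one. The law of $x$ given $y$ is arbitrary.

**Definition 1** *Let $0<\gamma\le1/2$. Feature $f$ is a **monotonic feature with margin $\gamma$** for class $j$ if $\theta_{jf}\ge\theta_{if}+\gamma$ for all $i\ne j$.*

This is the monotonicity of [10], with a margin, against each rival class. Monotonicity against the pooled rivals would not suffice. Two classes could then have identical rates, making their names interchangeable.

The learner receives:

- independent unlabeled examples $(x,z)$;
- the identities of the MFs of each class;
- the margin $\gamma$ and a positive lower bound $w\le\min_iw_i$.

**Definition 2** *A family $\mathcal H$ of classifiers $h(x,z)\in[k]$ has **dimension** at most $d$ if, for each $j$, the sets $\{h=j\}$ have VC dimension at most $d$. A **statistical query** [14] asks for $E\,\varphi(x,z,y)$ to a given accuracy, where $|\varphi|\le1$.*

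We write $k_\gamma$ for a quantity bounded by $k^{(1/\gamma)^{O(1)}}$, which may change between occurrences. The Euclidean and operator norms are $\|\cdot\|$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. We often use that a perturbation of rank $t$ changes the number of singular values above any threshold by at most $t$.

## 3 Theory of Monotonic Features for Many Classes

Our main results are the following.

**Theorem 3** *Suppose each class has three MFs, and $\mathcal H$ has dimension at most $d$, where $d\ge1$. From $d\,k_\gamma(\epsilon w)^{-O(1)}$ unlabeled examples, a learner can find, with probability $0.99$, a classifier whose error is within $\epsilon$ of the best in $\mathcal H$.*

**Theorem 4** *(a) Suppose each class has two MFs and the rates are known. Then a statistical query can be answered to accuracy $\epsilon$, with probability $0.99$, using $k_\gamma\epsilon^{-O(1)}$ time, unlabeled examples and evaluations of the query. The conclusion of Theorem 3 also holds.*

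*(b) With four MFs per class and unknown rates, the same is true after preprocessing that uses $\exp\big((\gamma^{-1}\log k)^{O(1)}\big)(\epsilon w)^{-O(1)}$ time and unlabeled examples.*

**Theorem 5** *Let $k$ be even, $\gamma=1/3$ and $w=1/(3k)$. Suppose there is one MF per class with known rates, or there are two with unknown rates. For some two-element family $\mathcal H$, every learner using at most $2^{k/2}$ unlabeled examples has expected excess error at least $1/384$ on some instance.*

The upper bounds rest on one fact: with one MF per class, *almost all* members of any set of classes are robustly linearly independent. We prove this first. We then show that a second MF removes the exceptions, and that a third determines the rates.

### 3.1 One Feature per Class

We begin with a Euclidean version of the model.

**Definition 6** *A **$(\gamma,\tau)$-system** is a family of at most $k$ vectors $v_i=\bigotimes_f v_{if}$, with unit factors $v_{if}\in\mathbb R^2$, in which each index $j$ owns a different factor $f$. In some orthonormal basis of that factor, $v_{if}$ is a positive multiple of $(1,\tau b_i)$, where $b_j=0$ and $\gamma\le b_i\le1$ for $i\ne j$.*

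Unowned factors are allowed, so every subfamily is again a system.

**Definition 7** *Let $\epsilon_0=10^{-4}$ and $0<\delta\le1/2$. Unit vectors form a **$\delta$-family** if, from any $m$ of them, one can delete at most $\epsilon_0m$ so that the Gram matrix of the rest has least eigenvalue at least $\delta$.*

To show that systems are $\delta$-families, we add their factors one at a time and track a determinant.

Let $K$ be a Gram matrix of unit vectors. Adding the factor owned by $j$ changes it to
$$K'=cKc+sKs,\qquad b=\operatorname{diag}(b_i),\quad a=\tau b,\quad c=(I+a^2)^{-1/2},\quad s=ac.$$
For $u>0$, put $Q_u=u(K+uI)^{-1}$, define $Q'_u$ likewise, and set
$$G(u)=\log\det(K'+uI)-\log\det(K+uI).$$
If $K=VV^T$, then
$$\xi^TQ_u\xi=\min_g\ \|\xi-Vg\|^2+u\|g\|^2.\tag{1}$$
The inverse of a compression of a positive definite matrix is at most the compression of its inverse. Since $c^2+s^2=I$, this gives the first of the following relations, and differentiation gives the second:
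$$Q'_u\preceq cQ_uc+sQ_us,\qquad G(u)=\int_u^\infty\operatorname{tr}(Q_t-Q'_t)\,\frac{dt}t.\tag{2}$$
The matrix $cQ_uc+sQ_us$ has the same diagonal as $Q_u$. So adding a factor cannot increase a diagonal entry of $Q_u$, and the integrand in (2) is nonnegative.

The next lemma says that, unless $j$ is already nearly isolated from the other indices, its factor adds almost a full dimension. Put
$$\Lambda=\gamma^{-1}\log\tfrac1{\gamma\tau},\qquad B=\log\tfrac1{\gamma\tau}+\min\{\log k,(\gamma\tau)^{-2}\}.$$

**Lemma 8** *For every $\epsilon\in(0,1/2)$ there are $\tau_0,C>0$ with the following property. Suppose $\tau\le\tau_0$, $G(1)\le1/\epsilon$, $(Q'_\nu)_{jj}\ge\eta>0$ and $\log(1/\nu)\ge C\Lambda(B+\log(1/\eta))$. Then $G(\nu)\ge(1-\epsilon)\log(1/\nu)$.*

**Proof.** Implied constants may depend on $\epsilon$. A bar denotes the corresponding object for the family with $j$ deleted; we restrict $a,b,c,s$ without renaming them. Cramer's rule gives
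$$G(u)=\bar G(u)+\log\big((Q_u)_{jj}/(Q'_u)_{jj}\big)\ge\bar G(u).$$
It therefore suffices to bound $\bar G(\nu)$.

Let $V_j$ be row $j$ of $V$, and let $v=\bar VV_j^T$. Consider the nondecreasing function
$$\Phi(u)=\min_g\ \|b^{-1/2}(v-b\bar Vg)\|^2+u\|g\|^2.$$
Let $g_u$ be the minimizer and $r_u=v-b\bar Vg_u$ its residual. Stationarity gives
$$\bar V^Tr_u=ug_u.\tag{3}$$

*A lower bound on $\Phi$.* We have $K'=V'V'^T$ for $V'=c\,[V,\ aV]$. Extending $r_u$ by zero at $j$,
$$V'(V_j^T,\,-g_u/\tau)=e_j+cr_u.\tag{4}$$
By (1), $\eta\le\|r_\nu\|^2+\nu+\nu\|g_\nu\|^2/\tau^2\le\nu+\Phi(\nu)/\tau^2$. Since $\nu\le\eta/2$, we get $\Phi(\nu)\ge\tau^2\eta/2$.

*An upper bound on $\Phi$.* Taking $g=0$ gives $\Phi(1)\le k/\gamma$. For a bound free of $k$, put $X=\bar K+I$ and $T=X^{-1/2}aX^{1/2}$. Since $\|X^{-1/2}v\|\le1$ and $b\preceq I$, (1) gives
$$\Phi(1)\le\|X^{-1/2}b^{-1}v\|^2\le\tau^2/\sigma_{\min}(T)^2.$$
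The eigenvalues of $T$ are the numbers $a_i\ge\gamma\tau$. Moreover, $\bar K'+I=c(X+aXa)c$. With $\phi(t)=\log(1+e^{2t})$, it follows that
$$\bar G(1)=\sum_i\phi(\log\sigma_i(T))-\sum_i\phi(\log a_i).$$
Let $\psi\le\phi$ agree with $\phi$ to the right of $\log(\gamma\tau)$ and follow its tangent line to the left. Weyl's majorant theorem [7] states that $\sum\psi(\log\sigma_i(T))\ge\sum\psi(\log a_i)$ for increasing convex $\psi$. Hence, if $\sigma_{\min}<\gamma\tau$,
$$1/\epsilon\ge\bar G(1)\ge(\phi-\psi)(\log\sigma_{\min})\ge(\gamma\tau)^2\big(\log(\gamma\tau/\sigma_{\min})-1\big).$$
Together, these bounds give
$$\log\big(\Phi(1)/\Phi(\nu)\big)=O(B+\log(1/\eta)).\tag{5}$$

*Stable intervals.* Put $\vartheta=\epsilon/10$, $\tau_0=\sqrt\vartheta$ and $\beta=\vartheta^2\gamma\tau^2/6$. Cut $[\nu,\eta]$ into consecutive intervals $[q,p]$ with $q/p=\beta^{2/\vartheta}$, leaving at most one remainder. Call an interval stable if $\Phi(q)\ge(1-\vartheta^2\gamma)\Phi(p)$. By (5), stable intervals cover all of $[\nu,1]$ except for $du/u$-measure $O(\Lambda(B+\log(1/\eta)))$.

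Fix a stable interval and put $R=\|r_p\|$. Evaluating the quadratic objective for $\Phi(q)$ at $g_p$ gives
$$\|r_p-r_q\|^2+(p-q)\|g_p\|^2\le\Phi(p)-\Phi(q)\le\vartheta^2\gamma\Phi(p).$$
Thus $p\|g_p\|^2\le\Phi(p)/2$, and so
$$R^2\ge\gamma\Phi(p)/2\ge\gamma\tau^2p/4,\qquad\|r_p-r_q\|\le2\vartheta R.$$

Let $q/\beta\le u\le\beta p$ and $\xi=cr_p$. From (3), and from (1) and (4), respectively,
$$r_q^T(I-\bar Q_u)r_q\le\frac{q^2\|g_q\|^2}u\le\frac{q\Phi(p)}u\le\vartheta^2R^2,$$
$$\xi^T\bar Q'_u\xi\le u+\frac{u\Phi(p)}{p\tau^2}\le\vartheta^2R^2.$$
Since $\tau^2\le\vartheta$, we have $\|c\xi-r_q\|\le3\vartheta R$ and $\|c\xi\|\ge(1-\vartheta)R$. Therefore
$$\xi^Tc\bar Q_uc\,\xi\ge\big((1-\vartheta)^2-16\vartheta^2\big)R^2.$$
The matrix $c\bar Q_uc+s\bar Q_us-\bar Q'_u$ is positive semidefinite, so its trace is at least its Rayleigh quotient at $\xi$. Hence $\operatorname{tr}(\bar Q_u-\bar Q'_u)\ge1-3\vartheta$.

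This holds on a fraction $1-\vartheta$ of the $du/u$-measure of each stable interval. Integrating as in (2), with $C$ large, proves the lemma. □

**Lemma 9** *There is an absolute $\tau_0\le1/2$ such that every $(\gamma,\tau)$-system with $\tau\le\tau_0$ is a $\delta$-family, where*
$$\log(1/\delta)\le\big(\gamma^{-1}\log(1/\tau)\big)^{O(1)}\min\{\log k,\tau^{-2}\}.$$

In particular, for fixed $\gamma$ and $\tau$, the value of $\delta$ does not depend on $k$.

**Proof.** Take $\epsilon=\epsilon_0/17$ and $L=\lceil1/\epsilon\rceil$. Define
$$\eta_0=1,\qquad\log(1/\nu_l)=C\Lambda\big(B+\log(4/\eta_l)\big),\qquad\eta_{l+1}=\nu_l^7.$$
Here $C$ is large enough for Lemma 8, and to ensure $\nu_l\le\epsilon\eta_l/10$ and $\log(1/\nu_l)\ge1/\epsilon$. Then $\log(1/\eta_L)=O(\Lambda^LB)$.

Let the columns of $W$ be any $m$ vectors of the system. Let $\Pi$ project onto the eigenspaces of $W^TW$ with eigenvalues below $\eta_L$. We claim that $\operatorname{tr}\Pi\le8\epsilon m$. Suppose not.

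Choose $l<L$ such that at most $\epsilon m$ diagonal entries of $\Pi$ lie in $(\eta_{l+1},\eta_l]$. Write $\nu=\nu_l$. Let $S=\{j:\Pi_{jj}>\eta_{l+1}\}$, and let $D$ be the coordinate projection onto $S$. Set
$$K_*=DW^TWD,\qquad H=K_*(K_*+\nu I)^{-1}.$$
Then
$$\|WD\Pi\|_*\le\|W\Pi\|_*+\|W\|_F\|(I-D)\Pi\|_F\le2m\sqrt{\eta_{l+1}}.$$
Since $\Pi H\Pi$ is bounded above by both $I$ and $\Pi K_*\Pi/\nu$,
$$\operatorname{tr}(\Pi H)\le\|WD\Pi\|_*/\sqrt\nu\le2\nu^3m.\tag{6}$$
Also $H\preceq D$, so $\operatorname{tr}H\le2\nu^3m+\operatorname{tr}(D(I-\Pi))\le|S|-7\epsilon m$. Now integrate $\operatorname{tr}K_*(K_*+uI)^{-1}$ against $du/u$ over $u\ge\nu$. Bound it by $\operatorname{tr}H$ below $1$ and by $m/u$ above $1$. This gives
$$\log\det(I+K_*/\nu)\le(|S|-6\epsilon m)\log(1/\nu).\tag{7}$$

Next, build the Gram matrix on $S$ by starting from the factors not owned within $S$ and adding the owned factors in turn. Let $G_j$ be the gain from the factor of $j$. The gains are nonnegative, and
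$$\sum_jG_j(u)\le\log\det(I+K_*/u).$$
At $u=1$ the right side is at most $m$, so at most $\epsilon m$ indices have $G_j(1)>1/\epsilon$. By (6), at most $\epsilon m$ have $\|H\Pi e_j\|>\eta_l/2$. At most $\epsilon m$ indices of $S$ have $\Pi_{jj}\le\eta_l$.

For every other $j\in S$, Cauchy–Schwarz gives
$$\Pi_{jj}\le\sqrt{(1-H_{jj})\Pi_{jj}}+\|H\Pi e_j\|,$$
so $1-H_{jj}\ge\eta_l/4$. Diagonal entries of $Q_\nu$ never increase, so $(Q'_\nu)_{jj}\ge\eta_l/4$ when the factor of $j$ is added. Lemma 8 then yields
$$\sum_jG_j(\nu)\ge(|S|-4\epsilon m)\log(1/\nu).$$
This contradicts (7) and proves the claim.

It remains to select columns. If $8\epsilon m<1$, then $\Pi=0$ and we keep them all. Otherwise we use restricted invertibility [21]. It states that if $m$ vectors in $\mathbb R^n$ have outer products summing to $I$, and $0<t<1$, then some $\lfloor t^2n\rfloor$ of them have least Gram eigenvalue at least $(1-t)^2n/m$. Apply this to the columns of $I-\Pi$, with $t^2=1-\epsilon$. It deletes at most $9\epsilon m+1\le17\epsilon m$ columns. Since $W^TW\succeq\eta_L(I-\Pi)$, we obtain $\delta=\Omega(\eta_L)$. □

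### 3.2 Two Features per Class

The exceptions in Definition 7 are removed by a recursion over $O(\log k)$ scales. Each scale costs a factor independent of $k$.

**Lemma 10** *Let $d_1\ge\dots\ge d_n\ge0$, $n\ge2$, $\Delta\ge0$ and $0<\alpha,\kappa\le1/2$. If*
$$\kappa md_m\le\Delta+\sum_{i>(1+\alpha)m}d_i\qquad\text{for all }m\le n,$$
*then $\sum_id_i\le n^{O(\log(1/\kappa)/\alpha)}\Delta$.*

**Proof.** Put $T(m)=\Delta+\sum_{i\ge m}d_i$ and $m^+=\lfloor(1+\alpha)m\rfloor+1$. Then $T(m)\le2md_m+T(m^+)\le(3/\kappa)T(m^+)$. Iterate from $m=1$. □

**Lemma 11** *For $\delta$-families $(a_i)$ and $(b_i)$ of size $k$, and every $\lambda\in\mathbb R^k$,*
$$\Big\|\sum_i\lambda_i\,a_i\otimes b_i\Big\|\ge k^{-O(\log(1/\delta))}\|\lambda\|_1.$$

**Proof.** View the sum as a matrix $M$, and order its terms by decreasing $|\lambda_i|$. From the first $m$ terms, delete the at most $2\epsilon_0m$ exceptions of the two families. The rest sum to a matrix with at least $(1-2\epsilon_0)m$ singular values of size at least $\delta|\lambda_m|$. After restoring the exceptions and adding the terms up to index $3m/2$, at least $m/3$ such singular values remain. Thus
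$$\delta m|\lambda_m|/3\le\|M\|_*+\sum_{i>3m/2}|\lambda_i|.$$
Apply Lemma 10 and $\|M\|_*\le\sqrt k\|M\|_F$. □

To return to probability distributions, we must compare the Euclidean norm with total variation. A direct comparison loses a factor exponential in $N$. A random tilt avoids the loss.

**Lemma 12** *Let $P_1,\dots,P_n$ be any product distributions on $\{0,1\}^N$, with rates $\theta_{if}$. Let $|\lambda_i|\le1$, fix an index $o$, and put $\kappa=\tau_0/5$. There are numbers $L_i>0$ with $L_o=1$, and maps $\psi_f:[0,1]\to[-2\kappa,2\kappa]$ with $\psi_f(\theta_{of})=0$ and $4\kappa/9\le\psi_f'\le4\kappa$, such that*
$$\Big\|\sum_i\lambda_iL_i\bigotimes_f\big(1,\psi_f(\theta_{if})\big)\Big\|^3\le243\,n^4\,\Big\|\sum_i\lambda_iP_i\Big\|_1.$$

**Proof.** Put $\mu=\sum_i\lambda_iP_i$ and $t_{if}=\theta_{if}-\theta_{of}$. Let $\xi,\zeta$ be independent uniform sign vectors, and let $\omega=\xi/2+\kappa\zeta$. Define
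$$F_\xi(\zeta)=\sum_i\lambda_i\prod_f(1+\omega_ft_{if})=\sum_z\mu(z)\prod_f\big(1+\omega_f(z_f-\theta_{of})\big).$$
The products on the right are nonnegative with mean one. So $E_\xi\|F_\xi\|_{L^1}\le\|\mu\|_1$, where $L^p$ norms are taken over $\zeta$.

Set $L_i=\prod_f(1+\xi_ft_{if}/2)$ and $\psi_f(\theta_{of}+t)=\kappa t/(1+\xi_ft/2)$. These have the stated properties, and
$$F_\xi(\zeta)=\sum_i\lambda_iL_i\prod_f\big(1+\zeta_f\psi_f(\theta_{if})\big).$$
Since $E(1+\zeta_fu)^4\le e^{6u^2}$, the $i$th product has $L^4$ norm at most $\exp(6\kappa^2\|t_i\|^2)$. Since $(\sqrt{1+u}+\sqrt{1-u})/2\le1-u^2/8$, we have $E\sqrt{L_i}\le\exp(-\|t_i\|^2/32)$. As $\kappa\le1/10$, it follows that $E_\xi\|F_\xi\|_{L^4}^{1/2}\le n$.

By Markov's inequality, some $\xi$ has both $\|F_\xi\|_{L^1}\le3\|\mu\|_1$ and $\|F_\xi\|_{L^4}\le9n^2$. Conclude by Parseval's identity and Hölder's inequality $\|F\|_{L^2}^3\le\|F\|_{L^1}\|F\|_{L^4}^2$. □

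Call a set consisting of one MF per class a *view*. If $f$ is an MF for $j$ and $i\ne j$, the angle between $(1,\psi_f(\theta_{jf}))$ and $(1,\psi_f(\theta_{if}))$ has tangent
$$\frac{\psi_f(\theta_{jf})-\psi_f(\theta_{if})}{1+\psi_f(\theta_{jf})\psi_f(\theta_{if})}\in[0.4\kappa\gamma,\ 5\kappa].$$
The normalized tensor products over a view therefore form a $(\gamma/13,\tau_0)$-system. By Lemma 9, they form a $\delta$-family with $\log(1/\delta)=(1/\gamma)^{O(1)}$.

**Theorem 13** *If every class has at least two MFs, then $\|\sum_i\lambda_iP_i\|_1\ge\|\lambda\|_1/k_\gamma$ for every $\lambda\in\mathbb R^k$.*

**Proof.** Marginalize to two disjoint views, and scale so that $\max_i|\lambda_i|=|\lambda_o|=1$. Apply Lemma 12. Term $o$ of the resulting sum has norm one, so Lemma 11 bounds the norm of the sum below by $1/k_\gamma$. Finally, $\|\lambda\|_1\le k$. □

### 3.3 Three Features per Class

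When the rates are unknown, we must compare two different models. The next lemma is a uniqueness theorem for tensor decompositions, with polynomial stability.

**Lemma 14** *Let $t_i=w_i\,a_i\otimes b_i\otimes c_i$ and $t'_i=w'_i\,a'_i\otimes b'_i\otimes c'_i$ for $i\in[k]$, with arbitrary positive weights. Suppose that all six families are $\delta$-families, and that any two vectors in the same tensor position have nonnegative inner product. Put $\Delta=\|\sum t_i-\sum t'_i\|$. Then every $t_i$ is within $k^{O(\log(1/\delta))}\Delta$ of zero or of some $t'_l$.*

**Proof.** Write $\epsilon=\epsilon_0$, $s=\sqrt\delta/2$ and $\kappa=\epsilon^2\delta^4/1000$. Definition 7 with $m=2$ shows that distinct vectors in one family are more than $2s$ apart.

Match $i$ with $l$ if their vectors are less than $s$ apart in all three positions. This is a partial matching. A *block* is a matched difference $t_i-t'_l$, an unmatched $t_i$, or an unmatched $-t'_l$. A *flattening* turns a tensor into a matrix by grouping two of its positions. Every flattening of a block has rank at most two.

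*Claim. If $m$ blocks each have norm at least one, then some flattening of their sum has at least $\epsilon m$ singular values of size at least $\kappa$.*

The claim implies the lemma. Order the block norms as $d_1\ge d_2\ge\cdots$. Apply the claim to the first $m$ blocks after scaling, and treat the next $\epsilon m/4$ as a low-rank perturbation. This gives
$$\epsilon\kappa md_m/2\le\sqrt{2k}\,\Delta+\sqrt2\sum_{i>(1+\epsilon/4)m}d_i,$$
and Lemma 10 bounds the sum of the block norms.

Suppose the claim fails. Delete at most $6\epsilon m$ blocks so that the six matrices $A,B,C,A',B',C'$ of remaining vectors all have least singular value at least $\sqrt\delta$. Every flattening of the remaining sum has fewer than $13\epsilon m$ singular values of size at least $\kappa$.

*Step 1: most primed vectors are close to unprimed vectors.* Put $\rho_l=\min\{s,\min_i\|c'_l-c_i\|\}$, over the remaining terms. We show that
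$$w'_l\rho_l\le\frac{80\kappa}{\epsilon\delta^2}\quad\text{for all but }79\epsilon m\text{ indices }l.\tag{8}$$

Let $Lv=(B^+v,\ (I-BB^+)v)$, where $B^+$ is the pseudoinverse. Then $Lb_i=e_i$ and $\|L\|\le\delta^{-1/2}$. Extend the $e_i$ to an orthonormal basis, and put $c_i=0$ for the new indices. Let $R_i$ project onto $c_i^\perp$. The map $(\bigoplus_iR_i)(L\otimes I)$ annihilates every $b_i\otimes c_i$. It sends $b'_l\otimes c'_l$ to
$$E_l=\sum_i\beta_{il}\,e_i\otimes R_ic'_l,\qquad\text{where }\beta_l=Lb'_l.$$
Apply this map to the flattening that groups the last two positions, and use the lower bound on $A'$. We find that the matrix with columns $w'_lE_l$ has fewer than $13\epsilon m$ singular values of size at least $\kappa/\delta$.

On the other hand, any set $J$ of nonzero columns $E_l$, once normalized, has at least $|J|/6$ singular values of size at least $\sqrt\delta/20$. To see this, note that $C'^TR_iC'$ is positive semidefinite and differs from $C'^TC'$ by rank at most one. So $C'^TR_iC'\succeq\delta(I-g_ig_i^T)$ for some unit vector $g_i$. With $D_i=\operatorname{diag}_l(\beta_{il})$, the Gram matrix of the $E_l$ is therefore at least $\delta F$, where
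$$F=\sum_iD_i(I-g_ig_i^T)D_i.$$
By Lagrange's identity, $F$ is a sum of outer products of vectors with at most two nonzero entries. Hence $F\preceq2\operatorname{diag}F$.

Call $i$ private to $l$ if $g_{il}^2>1/2$. Each $i$ is private to at most one $l$, so the private parts of the columns $E_l$ are orthogonal. The remaining part of $E_l$ has squared norm at most $2F_{ll}$. At least half of $J$ falls under one of two cases.

- The remaining part has norm at most $\|E_l\|/10$. After normalization, these columns are orthogonal vectors of norm at least $0.99$, plus errors of norm at most $0.1$. At most a sixteenth of the error's singular values exceed $0.4$. So at least a third of the singular values of these columns exceed $1/2$.
- We have $F_{ll}\ge\|E_l\|^2/200$. On these indices, $F$ rescaled to unit diagonal has eigenvalues in $[0,2]$ with mean one. At least a third of them are at least $1/2$, giving singular values at least $\sqrt\delta/20$.

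Comparing the two counts, $w'_l\|E_l\|<20\kappa\delta^{-3/2}$ for all but $78\epsilon m$ indices.

Nonnegativity of the inner products gives $\|E_l\|\ge\rho_l\|\beta_l\|/2$. Finally, let $J$ be the set of indices with $\|\beta_l\|<\epsilon\sqrt\delta/2$. Then
$$\sqrt\delta\,|J|\le\|B'_J\|_*\le\|B\|_F\|\beta_J\|_F+\sum_{l\in J}\|\beta_l\|\le\epsilon\sqrt\delta\,m.$$
So $|J|\le\epsilon m$, and (8) follows.

*Step 2: rounding.* Apply (8) in each position and delete the exceptional blocks. At most $243\epsilon m$ blocks have now been deleted in total. Put $\kappa'=240\kappa/(\epsilon\delta^2)$, which is less than $s$.

Each surviving primed vector is less than $s$ from a column of $A$, $B$ or $C$. For matched terms this holds by definition. For unmatched terms it follows from (8), since $w'_l\ge1$. Replace each primed vector by that column. This changes each block by at most $\kappa'$ in the nuclear norm of any flattening. A flattening of the new sum therefore has fewer than $488\epsilon m$ singular values above $\kappa+\kappa'/\epsilon$, a threshold below $\delta^{3/2}/2$.

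But this flattening is $(B\otimes C)YA^T$, where each surviving block contributes one entry of $Y$, of magnitude at least $1/2$. Rounding is injective in each position, and only matched primed terms round to a triple $(i,i,i)$. So different blocks occupy different entries, with at most two in each row and column.

Choose entries greedily, each choice excluding at most four others. This gives a diagonal submatrix of order at least $m/6$. The flattening thus has at least $m/6$ singular values of size at least $\delta^{3/2}/2$. Since $488\epsilon<1/6$, this is a contradiction. □

**Theorem 15** *Consider two models on $3k$ features, with the same three MFs for each class and all class probabilities at least $w$. If their laws of $z$ are at $L^1$ distance $\Delta$, then*
$$\max_{i,f}|\theta_{if}-\theta'_{if}|\le k_\gamma\,\Delta^{1/3}/w.$$

**Proof.** Fix a class $o$ of the first model. Apply Lemma 12 to the difference of the two mixtures, centered at $o$. Splitting the features into three views puts the resulting sum in the setting of Lemma 14. Its term $o$ is $w_o\bigotimes_f(1,0)$.

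Let $\eta=k_\gamma\Delta^{1/3}$ be the resulting error bound. We may assume that $\eta/w$ is below a small constant times $\gamma$, since otherwise the theorem is trivial after enlarging $k_\gamma$. Then term $o$ is within $\eta$ of a primed term, with index $\pi(o)$ say. Comparing their coordinates of degrees zero and one gives $|\psi_f(\theta'_{\pi(o)f})|\le2\eta/w$. Hence
$$|\theta'_{\pi(o)f}-\theta_{of}|=O(\eta/w)<\gamma/2\qquad\text{for all }f.$$
Distinct classes differ by at least $\gamma$ in some rate, so $\pi$ is a permutation. An MF of class $j$ has its largest primed rate at $\pi(j)$, which forces $\pi(j)=j$. □

### 3.4 Fewer Features Do Not Suffice

**Proof of Theorem 5.** Suppose that two instances have unlabeled laws within total variation $\eta$, and that every classifier's excess errors on them sum to at least $a$. With at most $1/(2\eta)$ examples, the two samples can be coupled to agree with probability $1/2$. The expected excess error is then at least $a/4$ on one instance. We take $\mathcal H$ to consist of the two Bayes classifiers.

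Let $k=2n$. Divide the classes into a left and a right chain of length $n$. Let $P_i(t)$ have rate $0$ on the MFs of the left classes before $i$, rate $t$ on those of left class $i$, and rate $1/2$ everywhere else. A star denotes the mirror image. Put $U_i=P_i(1/2)$ and $U_{n+1}=P_n(0)$. Then $U_{i+1}=P_i(0)$ and $U_1=U_1^*$.

*One MF, known rates.* Give the classes the laws $P_i(1)$ and $P_i^*(1)$. Since $P_i(t)$ is linear in $t$, we have $U_i=(P_i(1)+U_{i+1})/2$. Telescoping both chains gives
$$\Big\|\sum_i2^{-i}\big(P_i(1)-P_i^*(1)\big)\Big\|_1\le2^{1-n}.\tag{9}$$
Let $x$ be a bit. Give every pair $(x,y)$ mass $1/n$. Add mass $2^{-i}$ to $(0,i)$ and to $(1,i^*)$, and normalize by the total $Z\in[4,6]$. The second instance flips $x$. By (9), the unlabeled laws are within total variation $2^{-n-1}$.

When the first left and first right features both equal one, only classes $1$ and $1^*$ are possible, and they have the same likelihood for $z$. The two instances prefer opposite classes there. This gives $a\ge1/(2Z)\ge1/12$.

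*Two MFs, unknown rates.* Now $P_i(t)$ is quadratic in $t$. Set $c_1=1$, and define
$$v_i=\max\{c_i,1/n\},\quad c_{i+1}=\frac{c_iv_i}{c_i+4v_i},\quad v'_i=\frac{(c_i+2v_i)^2}{c_i+4v_i},\quad t_i=\frac{c_i+4v_i}{2c_i+4v_i}.$$
Checking on the polynomials $1,t,t^2$ verifies that
$$c_iU_i+v_iP_i(1)=c_{i+1}U_{i+1}+v'_iP_i(t_i).\tag{10}$$
Also $c_{i+1}\le c_i/4$, $t_i\ge5/6$ and $v'_i\ge v_i$. The total $Z=\sum_i(v_i+v'_i)$ lies in $[2,6]$.

The first instance is the labeled mixture
$$Z^{-1}\sum_i\big(v_iP_i(1)+v'_iP_i^*(t_i)\big),$$
and the second is its mirror image. Both have margin $1/3$ and class probabilities at least $1/(3k)$. Telescoping (10) bounds the total variation between their unlabeled laws by $c_{n+1}/Z\le2^{-k-1}$.

When the four MFs of classes $1$ and $1^*$ all equal one, only these two classes are possible. They have the same law on the other features. Their masses on this event are $1/(4Z)$ and $5/(16Z)$, in opposite orders in the two instances. Thus $a\ge1/96$. □

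### 3.5 Relation to Other Approaches

The closest worst-case result is due to Gordon, Jahn, Mazaheri, Rabani and Schulman [12]. They identify a mixture of $k$ product distributions at cost $(1/\zeta)^{O(k)}$, given $2k-1$ features on each of which all classes differ by $\zeta$. They also show that exponential dependence is necessary under their hypothesis, which is incomparable with ours. For MFs, the elementary argument is exponential too. Taking one MF $f(j)$ per class, the product $\prod_{j\ne i}(\theta_{jf(j)}-z_{f(j)})$ has mean zero outside class $i$ and mean at least $\gamma^{k-1}$ inside it. To our knowledge, Theorems 13 and 15 are the first polynomial bounds that follow from a constant number of MFs per class alone.

Identification through tensors goes back to Kruskal [15] and was developed for latent classes by Allman, Matias and Rhodes [1]. Polynomial guarantees assume well-conditioned factors [2, 13], large robust Kruskal rank [6], or randomly perturbed parameters [5]. Luo and Yang's recent bound for Hadamard products [17] likewise depends on the least eigenvalues of all principal submatrices of a given order. These hypotheses can fail here. Truncating (9) shows that a view can have robust Kruskal rank $O(\log k)$ at inverse polynomial precision.

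Lovitz and Petrov [16] proved exact uniqueness from the ordinary ranks of all subfamilies. Lemmas 11 and 14 are quantitative results in that spirit, under a stronger rank hypothesis. Counting singular values of slices follows [6, 15], and the tilt in Lemma 12 is related to stochastic localization [11].

Topic models can be learned using anchor words, which vanish outside one topic [3], or using dominant words in sufficiently long documents [4]. An MF may be common in every class and is observed only once per example. Classes may also be only a constant distance apart. For Gaussian mixtures, such separation alone does not give polynomial sample complexity [20].

Finally, correcting noisy labels by inverting a confusion matrix is standard [18, 19], as is estimating risk without labels from well-conditioned views [22]. The next section uses the former idea. Theorem 13 supplies the conditioning that it needs.

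## 4 Methods

This section turns rates into substitute labels, and then shows how to estimate the rates.

### 4.1 From Rates to Signed Labels

Suppose there are between two and four MFs per class. Let $\hat\theta_{if}\in[0,1]$ be estimates within $\eta\le\gamma/4$ of the rates. The corresponding laws $\hat P_i$ have margin $\gamma/2$. Define
$$\pi_j(z)=\frac{\hat P_j(z)}{\sum_i\hat P_i(z)},\qquad\Gamma_{ij}=E_{\hat P_i}\pi_j,\qquad\ell(z)=\Gamma^{-1}\pi(z),$$
with $0/0=0$. The matrix $\Gamma$ is symmetric. By Cauchy–Schwarz and Theorem 13,
$$\lambda^T\Gamma\lambda=\sum_z\frac{(\sum_i\lambda_i\hat P_i(z))^2}{\sum_i\hat P_i(z)}\ge\frac1k\Big\|\sum_i\lambda_i\hat P_i\Big\|_1^2\ge\frac{\|\lambda\|^2}{k_\gamma}.$$
So $\|\ell(z)\|_1\le k_\gamma$ and $E_{\hat P_i}\ell=e_i$. Since $\|\hat P_i-P_i\|_1\le2N\eta$, the mean of $\ell(z)$ in the true class $i$ is within $k_\gamma\eta$ of $e_i$.

Given a query $\varphi$ and an unlabeled example $(x,z)$, draw fresh vectors $z^{(j)}\sim\hat P_j$ and compute
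$$\sum_j\ell_j(z)\,\varphi(x,z^{(j)},j).\tag{11}$$
This is bounded by $k_\gamma$. By conditional independence, its mean is within $k_\gamma\eta$ of $E\,\varphi(x,z,y)$.

**Proof of Theorem 4(a).** Estimate $\Gamma$ to accuracy $\epsilon/k_\gamma$ by simulation, and average (11) over $k_\gamma/\epsilon^2$ examples. For learning, use the queries $\varphi=\mathbf 1[h(x,z)=y]$ with $h\in\mathcal H$. Each summand of (11) is then a fixed bounded weight times an indicator from a class of VC dimension at most $d$. By the usual symmetrization bound, $d\,k_\gamma\epsilon^{-O(1)}$ examples estimate the accuracy of every $h$ to within $\epsilon/3$. Output a classifier within $\epsilon/3$ of the best estimate. □

The proof needs the rates only to accuracy $\epsilon/k_\gamma$. It remains to obtain such estimates.

### 4.2 Estimating Rates from Three Features

**Proof of Theorem 3.** Let $\Delta=(\epsilon w/k_\gamma)^3$. Partition the parameter space into cells of side $\Delta/(10k)$. From each cell containing a model that satisfies the assumptions, select one such model. The resulting list has logarithmic size $O(k^2\log(k/\Delta))$, and one member's law of $z$ is within $\Delta$ of the truth in $L^1$.

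Given a list of $M$ distributions with this property, the minimum distance estimator [9] selects one within $4\Delta$ of the truth, with probability $0.999$, from $O(\Delta^{-2}\log(2M))$ examples. By Theorem 15, its rates are accurate to $\epsilon/k_\gamma$. Now apply Section 4.1 to fresh examples. □

### 4.3 Estimating Rates from Four Features

A fourth MF lets us replace this search by linear programming. Say that a multilinear polynomial *isolates* class $j$ if its mean is one under $P_j$ and zero under every other $P_i$. Its *size* is the sum of the absolute values of its coefficients. Write $z_T=\prod_{f\in T}z_f$.

**Lemma 16** *With two MFs per class, each class is isolated by a polynomial of degree at most $D$ and size at most $R$, where $D,\log R\le(\gamma^{-1}\log k)^{O(1)}$. The polynomial for class $j$ can be chosen to omit either one of the MFs of $j$.*

**Proof.** Put $N=2k$ and $\tau=\tau_0/N$. Over either view, the normalized vectors $\bigotimes_f(1,\tau\theta_{if})$ form a $(\gamma/2,\tau)$-system. Let $\mu_T=\sum_i\lambda_iE_{P_i}z_T$. Lemmas 9 and 11 give
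$$\sum_T\tau^{|T|}|\mu_T|\ge\sigma\|\lambda\|_1,\qquad\log(1/\sigma)\le(\gamma^{-1}\log k)^{O(1)}.$$
Sets with $|T|>D$ contribute at most $2^{-D}\|\lambda\|_1$, and $\sum_T\tau^{|T|}\le2$. For $D=\lceil\log_2(2/\sigma)\rceil$, we obtain $\max_{|T|\le D}|\mu_T|\ge\sigma\|\lambda\|_1/4$. Linear programming duality now gives isolating polynomials of size at most $4/\sigma$.

For the last assertion, let $f$ be the retained MF of $j$. For $i\ne j$, let $g_i$ isolate $i$ among the classes other than $j$, using only their MFs. Take $g_i=1$ if $k=2$. Then
$$1-\sum_{i\ne j}g_i\,\frac{\theta_{jf}-z_f}{\theta_{jf}-\theta_{if}}$$
isolates $j$. Enlarge $D$ and $R$ accordingly. □

Split the features into halves $A$ and $B$, each with two MFs per class. Take enough examples that, with high probability, the empirical mean $\hat E$ of every monomial of degree at most $2D+1$ is accurate to $\xi\le\gamma/2$. Put $\rho=\xi R/w$.

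```
RATES(j, A, B)
  1. Let p be an MF of class j in A.
  2. Find the largest multiple t of ξ in [0,1] for which some
     polynomial h in the features A \ {p}, of degree ≤ D and
     size ≤ R/w, satisfies
         |Ê[h] − 1| ≤ ρ,
         |Ê[h (z_p − t) z_T]| ≤ 3ρ   for all T ⊆ B with |T| ≤ D.
  3. For each f in B, output Ê[h z_f] as the estimate of θ_jf.
```

Figure 1: Estimating the rates of class $j$ on $B$. Step 2 solves one linear program for each $t$. Exchanging $A$ and $B$ gives the other rates.

**Proof of Theorem 4(b).** Let $g$ isolate $j$ on $A\setminus\{p\}$. Then $h=g/w_j$ is feasible at a grid point in $[\theta_{jp}-\xi,\theta_{jp}]$. So the selected $t$ satisfies $t-\theta_{ip}\ge\gamma/2$ for every $i\ne j$.

Let $h_i$ be the mean of the selected $h$ in class $i$, and let $g_i$ isolate $i$ on $B$. The constraints and conditional independence give
$$|w_ih_i(\theta_{ip}-t)|=\big|E[h\,(z_p-t)\,g_i]\big|\le5\rho R.$$
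Also $|\sum_iw_ih_i-1|\le2\rho$. Hence $(w_ih_i)_i$ is within $O(k\rho R/\gamma)$ of $e_j$ in $\ell_1$. For $f\in B$ we have $E[hz_f]=\sum_iw_ih_i\theta_{if}$, so the output has error $O(k\xi R^2/(\gamma w))$.

Choose $\xi$ to make this at most $\epsilon/k_\gamma$, and apply Section 4.1. The time and sample size are polynomial in $(4k)^D$ and $1/\xi$, which gives the stated bound. □

## 5 Conclusions

Under conditional independence, a constant number of monotonic features per class can replace labels at polynomial sample cost, however many classes there are. The least such number is three when the rates must be learned, and two when they are known.

The exponents in our bounds are large, and we have not tried to optimize them. The main open question is computational. We do not know whether unknown rates can be estimated in polynomial time from any constant number of MFs per class.
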